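# *HOW MUCH ADVERTISER PROFIT CAN A CHARGE FOR ANNOYING ADS REMOVE?*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform can discourage annoying ads by subtracting each ad's nuisance cost from its bid before running a second-price auction. Stourm and Bax showed that this Pigovian charge benefits advertisers if it disperses the top bids and enough advertisers compete. We determine how much advertisers can lose without the dispersion condition.

Consider $n$ i.i.d. advertisers whose costs are independent of their values, with finite means and nonnegative values and adjusted bids. The worst-case share of expected profit that advertisers keep is
$$\frac{\ln n+2\ln\ln n+2+o(1)}{n}.$$
For Myerson-regular values it is $(2+o(1))\ln n/n$, so regularity gains only a factor of two. For $\lambda$-regular values with fixed $0\le\lambda<1$, it has order $n^{-\lambda}$. We also show that a single marketplace with continuous densities can attain the share $(1+o(1))\ln n/n$ along an infinite sequence of market sizes.

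## 1. INTRODUCTION

An annoying ad costs its publisher future viewers. Abrams and Schwarz (2008) proposed billing this cost to the advertiser. For one slot, their mechanism is the Pigovian second-price auction (PSP). It produces at least as much combined profit for the platform and advertisers as the ordinary second-price auction (SP), but it may divide that profit differently.

Stourm and Bax (2017) studied the division. Their main theorem says that if adjusted bids are more dispersed than bids in the right tail, then advertisers prefer PSP once there are enough of them. The threat they emphasize is the *effectiveness-nuisance tradeoff*: when valuable ads are more annoying, the charge compresses bids. In their uniform and normal examples, the part of nuisance that is independent of value works in the advertisers' favor.

This paper shows that the independent part can instead remove almost all advertiser profit, and it finds the limit of that loss. An elementary argument guarantees advertisers a $1/n$ share of their SP profit. With probability at least $1/n$, the highest-value advertiser also has the lowest cost, and then its lead does not shrink. Table 1 gives the best possible guarantees.

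**Table 1: Worst-case share of expected SP advertiser profit kept under PSP**

| Value distributions | Share | Result |
|---|---|---|
| Unrestricted | $(\ln n+2\ln\ln n+2+o(1))/n$ | Theorem 1 |
| Regular | $(2+o(1))\ln n/n$ | Theorem 2 |
| $\lambda$-regular, fixed $0<\lambda<1$ | $\Theta(n^{-\lambda})$ | Theorem 3 |
| Monotone hazard rate | $1$ | Standard |

The table assumes independent costs, finite means, and nonnegative values and adjusted bids. In Stourm and Bax's tradeoff model, with $\theta<1$ and $c\theta<1$, each entry is multiplied by $1-c\theta$.

The closest earlier results give conditions for the direction of the effect. Adding independent noise to a log-concave variable increases its dispersion (Lewis and Thompson 1981). More generally, the last row of Table 1 follows from Myerson's (1981) formula for bidder rents, as used by Hartline and Roughgarden (2008). Board (2009), Ganuza and Penalva (2010), and Schweizer and Szech (2017) study how releasing information changes revenue and rents. Later work on ad externalities studies welfare under autobidding (Deng et al. 2023) and audits (Parker et al. 2026). We know of no earlier sharp bound on the size of the advertisers' loss.

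Our examples work by creating ties at the top. Bergemann et al. (2022) use that idea in information design, where a seller pools high values directly. Here the ties must come from a charge that is independent of values, and our lower bounds measure how well such a charge can produce them.

Section 2 describes the auctions and gives an example. Section 3 presents the main theorem. Section 4 considers regular values. Section 5 fixes the marketplace and lets competition grow. Section 6 concludes.

## 2. AUCTION MECHANISMS

Advertiser $i$ has value $v_i$, nuisance cost $z_i$, and adjusted bid $a_i=v_i-z_i$. SP awards the slot to the highest bid at the second-highest bid. PSP awards it to the highest adjusted bid, and the winner pays the second-highest adjusted bid plus its own nuisance cost. Both auctions are truthful.

We use Stourm and Bax's model
$$z_i=\theta c\,v_i+(1-\theta)y_i,\qquad 0\le\theta<1,\quad 0\le c\theta<1.$$
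The pairs $(v_i,y_i)$ are i.i.d., their two components are independent with finite means, and values are not constant.

We assume throughout that values and adjusted bids are nonnegative. Some such assumption is needed: PSP excludes negative adjusted bids, so a large constant cost could otherwise empty the auction.

The winner's profit is then the gap between the top two values under SP, and between the top two adjusted bids under PSP. Let $S_n(X)$ be the expected gap between the largest two of $n$ independent copies of $X$. A point lies in the gap when exactly one copy exceeds it. This gives the classical formula (see, e.g., Tsirelson 2019)
$$S_n(X)=\int_{-\infty}^{\infty}\varphi(\Pr\{X>x\})\,dx,\qquad \varphi(u)=nu(1-u)^{n-1}.\tag{1}$$
The function $\varphi$ is at most one, increases up to $1/n$, and then decreases. Adding a constant to $X$ does not change $S_n(X)$.

Put $V=v_1$ and $Z=(1-\theta)y_1/(1-c\theta)$. Then $a_1=(1-c\theta)(V-Z)$, so
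$$\frac{\text{expected advertiser profit under PSP}}{\text{expected advertiser profit under SP}}=(1-c\theta)\,\frac{S_n(V-Z)}{S_n(V)}.$$
Let $R_n$ be the infimum of $S_n(V-Z)/S_n(V)$ over all such marketplaces. It does not depend on $c$ or $\theta$, so we take $\theta=0$ from now on. Jensen's inequality gives $R_2=1$, and we assume $n\ge3$.

**Table 2: Notation**

| Notation | Definition |
|---|---|
| $X$ | $V-Z$ |
| $p(t)$ | $\Pr\{V>t\}$ |
| $b(t)$ | $\Pr\{Z<t\}$ |
| $p\oplus b$ | $1-(1-p)(1-b)$ |
| $L$ | $\ln n$ |

A small example shows how a loss arises. There are fifteen advertisers. Each has value 2 with probability $0.015$ and value 1 otherwise. Independently, each ad has cost 0 with probability $0.35$ and cost 1 otherwise.

Under SP, a lone high-value advertiser earns 1, and expected profit is about $0.182$. Under PSP, that advertiser usually has an annoying ad, and then almost always ties with a low-value advertiser whose ad is harmless. Expected profit falls to about $0.084$, or 46% of its former level. With one hundred advertisers and probabilities $0.0015$ and $0.08$, less than 11% remains.

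## 3. A THEOREM ON WORST-CASE ADVERTISER PROFITS

Replace the two probabilities in the example by $p$ and $b$. An adjusted bid equals 2 with probability $pb$ and is at least 1 with probability $p\oplus b$. By Equation 1, the worst share among these two-point marketplaces is
$$\gamma_n=\inf_{0<p<1,\ 0\le b\le1}\ \frac{\varphi(pb)+\varphi(p\oplus b)}{\varphi(p)}.\tag{2}$$

The two terms pull in opposite directions. Harmless ads should be rare, so that the high-value advertiser seldom owns one. But if they are too rare, the owner of the only harmless ad earns a profit. The balance occurs when an auction contains about $\ln n$ harmless ads.

Theorem 1, proven in Appendix A, shows that no choice of distributions does appreciably more damage.

**Theorem 1.** *Under the assumptions of Section 2, for every $n\ge3$,*
$$\gamma_ne^{-\gamma_n}\le R_n\le\gamma_n.$$
*As $n\to\infty$, both $\gamma_n$ and $R_n$ equal*
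$$\frac{\ln n+2\ln\ln n+2+o(1)}{n}.$$

The lower bound is an inequality about sums: $S_n(V-Z)\ge\gamma_ne^{-\gamma_n}S_n(V)$ for all independent integrable $V$ and $Z$. Its proof assigns each threshold $t$ the two-point marketplace with probabilities $p(t)$ and $b(t)$. After a suitable shift of $Z$, a rearrangement inequality lets us add up lower bounds on the profits of these marketplaces.

Exact ties are not essential to the upper bound. Add independent perturbations with continuous densities on $[0,\eta]$ to $V$ and $Z$, and raise $V$ by $\eta$. Each gap changes by at most $2\eta$. Hence $R_n$ is unchanged if we require bounded nonnegative costs and continuous densities.

## 4. REGULAR VALUE DISTRIBUTIONS

Two-point values violate the regularity condition commonly imposed in auction theory. This section measures the protection that regularity provides.

Let $q(u)=\inf\{t:p(t)\le u\}$ for $0<u<1$. For $0\le\lambda\le1$, call $V$ *$\lambda$-regular* if $q$ is locally absolutely continuous and $u^{1+\lambda}|q'(u)|$ agrees almost everywhere with a nondecreasing function. This definition allows an atom at the top of the support.

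For a smooth positive density $f$ with cdf $F$, the condition says that $\lambda v-(1-F(v))/f(v)$ is nondecreasing. Thus $\lambda=1$ is Myerson regularity and $\lambda=0$ is a monotone hazard rate. The intermediate classes appear in Cole and Roughgarden (2014) and Schweizer and Szech (2019). Let $R_n(\lambda)$ be the infimum defining $R_n$, restricted to $\lambda$-regular values.

**Theorem 2.** *Under the assumptions of Section 2, $R_n(1)=(2+o(1))\ln n/n$.*

**Theorem 3.** *Under the same assumptions, for each $0\le\lambda<1$ there is a constant $C_\lambda$ such that $n^{-\lambda}\le R_n(\lambda)\le C_\lambda n^{-\lambda}$ for all $n\ge3$.*

Appendices B and C prove the lower bounds. For $\lambda=0$, the upper bound follows from $Z=0$. The two examples below prove the other upper bounds.

In both examples $V\ge1$, $Z\ge1$, and $\Pr\{Z=1\}\ge1/n$. The part of Equation 1 over $x>0$ is at most $nE(V-Z)^+=n\int pb$. For $\ell>0$ we have $\Pr\{X>-\ell\}\ge b(1+\ell)\ge1/n$. Therefore
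$$S_n(X)\le\int_1^\infty\big[np(t)b(t)+\varphi(b(t))\big]\,dt.\tag{3}$$
Each $Z$ below is bounded. Adding a constant to $V$ then makes adjusted bids nonnegative without changing either gap or regularity.

### 4.1 Example 1: truncated equal-revenue values

Let $q(u)=\min(1/u,n^2)$, which is regular. Then $p(t)=1/t$ on $[1,n^2)$. For large $n$, set
$$b(t)=\frac{\ln L+\ln t}{n-1}\qquad(1<t\le n^2),$$
and put the remaining mass of $Z$ at $n^2$. On this interval $\varphi(b)\le nb\,e^{-(n-1)b}=nb/(Lt)$. Equation 3 gives
$$S_n(X)\le\Big(1+\frac1L\Big)\frac n{n-1}\int_1^{n^2}\frac{\ln L+\ln t}{t}\,dt=(2+o(1))L^2.$$
On the other hand,
$$S_n(V)\ge\int_{nL}^{n^2}\frac nt\Big(1-\frac1L\Big)dt=(1-o(1))nL.$$
The share is at most $(2+o(1))L/n$.

### 4.2 Example 2: Pareto values

For $0<\lambda<1$, let $q(u)=u^{-\lambda}$, which is $\lambda$-regular. Set $b(t)=\min\{1,(1+2\ln t)/(n-1)\}$ for $t>1$. Equation 3 gives
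$$S_n(X)\le2\int_1^\infty(1+2\ln t)(t^{-1/\lambda}+t^{-2})\,dt,$$
which is finite and independent of $n$. In contrast,
$$S_n(V)=\int_0^1\varphi(u)\lambda u^{-1-\lambda}du\ge\frac{\lambda n}{e}\int_0^{1/n}u^{-\lambda}du=\frac{\lambda n^\lambda}{e(1-\lambda)}.$$
The share is at most $C_\lambda n^{-\lambda}$.

## 5. COMPETITION IN A FIXED MARKETPLACE

The examples so far depend on $n$, while Stourm and Bax fix continuous densities and let $n$ grow. Without their tail condition, the worst-case rate recurs even in that setting.

**Theorem 4.** *There is a marketplace satisfying the assumptions of Section 2, in which $V$, $Z$ and $V-Z$ have continuous densities, such that*
$$\liminf_{n\to\infty}\ \frac n{\ln n}\cdot\frac{S_n(V-Z)}{S_n(V)}=1.$$

The construction allows unbounded supports and has $Z\le0$, corresponding to attractive ads. Adding a common constant to $V$ and $Z$ makes costs positive with probability as close to one as desired.

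*Proof.* Write $Y=-Z$. Consider the continuous probability densities with finite mean that vanish on $(-\infty,0]$, under the complete metric
$$\int_0^\infty(1+x)|f-\tilde f|\,dx+\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{[0,j]}|f-\tilde f|\Big\}.$$
The convolution of two such densities is continuous.

The metric bounds the $L^1$ distance between tail functions, and that distance is subadditive under convolution. Since $\varphi$ is Lipschitz, $S_n(V)$ and $S_n(V+Y)$ depend continuously on the pair of densities. Hence the set $O_k$ of pairs satisfying
$$S_n(V+Y)<(1+1/k)(L/n)S_n(V)\quad\text{for some }n\ge k\tag{4}$$
is open. We show that each $O_k$, $k\ge3$, is dense. Baire's theorem then gives a pair whose lower limit is at most one, and Theorem 1 gives equality.

Compactly supported pairs are dense, so start with such a pair. Let $\bar v$ and $\bar y$ be the tops of the supports. Take any $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)<1+1/k$. For large $n$, set
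$$p=\delta/n,\qquad b=(1+\delta)L/n,\qquad D=\delta/b.$$
Let $V'$ equal $\bar v+D$ with probability $p$, and $V$ otherwise. Independently, let $Y'$ equal $\bar y+D$ with probability $b$, and $Y$ otherwise. Then
$$S_n(V')\ge D\varphi(p)\ge\delta^2(1-\delta)/b.$$

Put $x_0=\bar v+\bar y+D$. Fix $0<\eta<\bar v$, and let $\pi=\Pr\{V>\bar v-\eta\}>0$. Split Equation 1 for $V'+Y'$ into four parts.

- On $[0,\bar y+D)$ the tail is at least $b$. This part is at most $(\bar y+D)\varphi(b)=O(n^{-\delta})$.
- On $[\bar y+D,x_0-\eta)$ the tail is at least $b\pi$. This part is at most $\bar v\varphi(b\pi)=o(1)$.
- The part on $[x_0-\eta,x_0)$ is at most $\eta$.
- On $[x_0,x_0+D)$ the tail equals $pb$. This part is at most $Dnpb=\delta^2$.

Since $\eta$ is arbitrary, $S_n(V'+Y')\le\delta^2+o(1)$. So $(V',Y')$ satisfies Inequality 4 for large $n$.

Replace the two atoms by triangular densities narrow enough to preserve the strict inequality. Because $D\to\infty$, $pD\to0$ and $bD=\delta$, the new pair is within $\delta+o(1)$ of the original. As $\delta$ can be arbitrarily small, $O_k$ is dense. $\square$

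## 6. CONCLUSION

A charge for annoying ads can take almost all advertiser profit even when it excludes nobody and annoyance is unrelated to value. The share that must remain is asymptotically $\ln n/n$. Regularity doubles that share, while a monotone hazard rate protects all of it. A platform therefore cannot infer from a large number of bidders and a weak tradeoff alone that its advertisers will benefit.

Two questions remain. The first is the exact value of $R_n$ for finite $n$, which Theorem 1 determines only within a factor $e^{\gamma_n}=1+O(\ln n/n)$. The second is the corresponding guarantee when several slots are sold together.

## APPENDIX A: Proof of Theorem 1

The two-point marketplaces give $R_n\le\gamma_n$. We prove two lemmas, deduce the lower bound, and then estimate $\gamma_n$.

Fix $0<\tau\le1/n$ and put $\kappa=(1-\tau)^{n-1}$. Let $B$ be the greatest convex function on $[\tau,1]$ that lies below $\varphi$. It is continuous, nonnegative and nonincreasing. It agrees with $\varphi$ at both endpoints, and it is affine on every interval where $B<\varphi$.

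**Lemma 1.** *For $\tau\le u\le1$, both $B(u)\ge n\tau(1-u)^{n-1}$ and $B(u)\ge\varphi(\tau)\varphi(u)$.*

*Proof.* The first bound is a convex function below $\varphi$ on $[\tau,1]$.

For the second, note that $\varphi''(u)=n(n-1)(1-u)^{n-3}(nu-2)$. Define $\Phi$ by replacing $\varphi$ on $[0,2/n]$ with its tangent at $2/n$. Then $\Phi$ is convex and nonincreasing, and $\Phi\ge\varphi$. Also
$$\Phi(0)=4(1-1/n)(1-2/n)^{n-2}\le1,$$
since this equals $8/9$ for $n=3$, and $(1-2/n)^{n-2}\le1/4$ for $n\ge4$.

Thus $\varphi(\tau)\Phi\le\varphi$ at $\tau$ and on $[2/n,1]$. The same holds on $[\tau,2/n]$, where the left side is affine and the right side is concave. Hence $B\ge\varphi(\tau)\Phi\ge\varphi(\tau)\varphi$. $\square$

**Lemma 2.** *Let $V$ and $Z$ be independent and integrable. Shift $Z$ so that $\Pr\{X>0\}\le\tau\le\Pr\{X\ge0\}$. Then $p(t)\oplus b(t)\ge\tau$ for almost every $t$, and*
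$$S_n(X)\ge\int_{-\infty}^\infty\big[\kappa n\,p(t)b(t)+B(p(t)\oplus b(t))\big]\,dt.$$

*Proof.* For $x\ge0$ the tail of $X$ is at most $\tau$. So the part of Equation 1 over $x\ge0$ is at least
$$\kappa nE X^+=\kappa n\int\Pr\{Z<t<V\}\,dt=\kappa n\int pb.$$

For the other part, define
$$h(\ell)=\Pr\{X\le-\ell\}\quad(\ell>0),\qquad k(t)=\Pr\{V\le t\le Z\}=1-p(t)\oplus b(t).$$
Both are at most $\Pr\{X<0\}\le1-\tau$, except possibly $k$ at atoms of $V$. For any set $A$ of finite Lebesgue measure $|A|$,
$$\int_Ak=E\,\big|A\cap[V,Z]\big|\le E\min\{|A|,(Z-V)^+\}=\int_0^{|A|}h.$$

We finish with the majorization argument of Hardy, Littlewood and Pólya (1934). For $s\ge0$, take $A=\{k>s\}\cap[-M,M]$, subtract $s|A|$ from both sides, and let $M\to\infty$. This yields
$$\int_{-\infty}^\infty(k-s)^+\le\int_0^\infty(h-s)^+.$$
The function $w\mapsto B(1-w)$ on $[0,1-\tau]$ is continuous, convex, nondecreasing and zero at zero. It therefore equals $\int(w-s)^+\mu(ds)$ for a nonnegative measure $\mu$ on $[0,1-\tau)$. Integrating against $\mu$ gives
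$$\int_{-\infty}^\infty B(p\oplus b)\le\int_0^\infty B(1-h)\le\int_0^\infty\varphi(1-h).$$
The last integral is the part of Equation 1 over $x<0$. $\square$

**The lower bound.** The ratio in Equation 2 is
$$g(p,b)=b\Big(\frac{1-pb}{1-p}\Big)^{n-1}+\Big(1+\frac{b(1-p)}p\Big)(1-b)^{n-1}.$$
It is at least $b+(1-b)^{n-1}$, and $g(p,0)=1$. So $0<\gamma_n\le1$, and we may take $\tau=\gamma_n/n$. Then $\varphi(\tau)=\kappa\gamma_n$. We claim that
$$\kappa npb+B(p\oplus b)\ge\kappa\gamma_n\varphi(p)\quad\text{whenever }p\oplus b\ge\tau.\tag{5}$$

This is trivial for $p\in\{0,1\}$, so fix $0<p<1$. Call $b$ a contact point if $B(p\oplus b)=\varphi(p\oplus b)$. At contact points, Inequality 5 follows from Equation 2, because $npb\ge\varphi(pb)$ and $\kappa\le1$. At $b=0$, if that value is allowed, it follows from Lemma 1.

The allowed $b$ form a closed interval, and each of its endpoints is zero or a contact point. Every other allowed $b$ therefore lies between two points already checked, with the left side affine between them. This proves the claim.

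Lemma 2 and Equation 1 now give $S_n(X)\ge\kappa\gamma_nS_n(V)$. Finally,
$$-\ln\kappa\le\frac{(n-1)\gamma_n}{n-\gamma_n}\le\gamma_n.$$

**The expansion.** Put $s=nb$ and $\xi=np/(1-p)$. Then
$$ng=s\Big(1+\frac{\xi(1-b)}n\Big)^{n-1}+n\Big(1+\frac s\xi\Big)(1-b)^{n-1}.$$
At $\xi=1/L$ and $s=L+2\ln L$, the first term is $s+1+o(1)$ and the second is $1+o(1)$. Hence $n\gamma_n\le L+2\ln L+2+o(1)$.

For the reverse inequality we need only consider $ng\le2L$, which forces $s\le2L$. Apply Bernoulli's inequality to the first term. Uniformly in $\xi$,
$$ng\ge\big(1-O(L^2/n)\big)\big[s+s\xi+ne^{-s}(1+s/\xi)\big].$$
For large $n$ this implies $ne^{-s}\le3L$, so $s\ge L':=L-\ln(3L)$. By the arithmetic-geometric mean inequality, the bracket is at least
$$s+2L'\sqrt n\,e^{-s/2}.$$
The minimum of this expression over real $s$ is $2\ln(L'\sqrt n)+2=L+2\ln L+2-o(1)$. This proves the expansion of $\gamma_n$. Since $\gamma_n-\gamma_ne^{-\gamma_n}=O(L^2/n^2)$, it also holds for $R_n$. $\square$

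## APPENDIX B: Proof of the lower bound in Theorem 2

Fix $0<\varepsilon<1/4$. Throughout, $n$ is large in terms of $\varepsilon$ alone. Apply Lemma 2, including its shift, with $\tau=1/(nL)$. Then $\kappa\ge1-1/L$ and $\varphi(\tau)\ge1/(2L)$. We will use the bound $(1-b)^{n-1}\ge e^{-nb}/2$ for $nb\le2L$.

For $r>1$, put $Q(r)=q(1/r)$ and $\beta(r)=b(Q(r))$. The function $\beta$ is nondecreasing. By regularity, $Q'$ may be taken nonincreasing. Let $d=Q'(n)$.

Wherever $Q'(r)>0$ we have $p(Q(r))=1/r$. Changing variables in Equation 1 and Lemma 2 gives
$$S_n(V)=\int_1^\infty\varphi(1/r)Q'(r)\,dr,\qquad S_n(X)\ge\kappa\int_1^\infty J(r)Q'(r)\,dr,\tag{6}$$
where $J(r)=n\beta(r)/r+B((1/r)\oplus\beta(r))$. Define
$$\alpha=2(1-\varepsilon)^2L/n,\qquad w(r)=J(r)-\alpha\varphi(1/r).$$
We show that $\alpha S_n(V)\le(1+o(1))S_n(X)$, uniformly over marketplaces. Letting $\varepsilon\to0$ then proves the bound.

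**Step 1: $w\ge0$ for $r\le n$.** If $n\beta\ge(1-\varepsilon)L$, use $(1-1/r)^{n-1}\le1/2$ to get
$$J\ge n\beta/r\ge2\beta\varphi(1/r)\ge\alpha\varphi(1/r).$$
Otherwise, use Lemma 1 and $\varphi(p\oplus b)\ge\varphi(p)(1-b)^{n-1}$ to get
$$J\ge\frac{n^{\varepsilon-1}}{4L}\varphi(1/r)\ge\alpha\varphi(1/r).$$

**Step 2: the deficit from $r\ge n$.** Let $m=\min(\ln r,2L)$. If $n\beta\ge(1-\varepsilon)m$, then $J\ge(1-\varepsilon)m/r$. Otherwise, Lemma 1 and $(1-1/r)^{n-1}\ge1/e$ give
$$J\ge\frac{e^{-(1-\varepsilon)m}}{2eL}\ge\frac{n^\varepsilon}{2eLr}\ge\frac mr.$$
Since $\varphi(1/r)\le n/r$, in both cases $w(r)\ge(1-\varepsilon)[m-(2-2\varepsilon)L]/r$. This bound is negative only for $r<n^{2-2\varepsilon}$. As $Q'\le d$ on $[n,\infty)$,
$$\int_n^\infty wQ'\ge-(1-\varepsilon)(1-2\varepsilon)^2\,dL^2/2.\tag{7}$$

If $S_n(X)\ge dL^3$, then Step 1 and Equations 6 and 7 give
$$\alpha S_n(V)\le\Big(\frac1\kappa+\frac1{2L}\Big)S_n(X),$$
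as required. So assume $S_n(X)<dL^3$, and rescale $V$ and $Z$ to make $d=1$. Then $Q'\ge1$ on $(1,n]$.

**Step 3: $n\beta(r)\ge(1-\varepsilon)\ln r$ for $n^\varepsilon\le r\le n^{1-\varepsilon}$.** Restricting Equation 6 to $[n/2,n]$ gives $L^3>\kappa(\ln2)\,n\beta(n/2)$. Hence $n\beta(n/2)\le3L^3$.

Fix $r$ in the stated range and put $\ell=r/2\le n/4$. Represent $V$ as $Q(W)$, where $1/W$ is uniform on $(0,1)$. If $W\le n/4$, then $Q(W)+\ell\le Q(W+\ell)$. Now split $\Pr\{X>-\ell\}=E\,b(Q(W)+\ell)$ into the cases $W\le\ell$, $\ell<W\le n/4$, and $W>n/4$. This gives
$$n\Pr\{X>-\ell\}\le n\beta(r)+3L^3/\ell+4\le n\beta(r)+5.$$

Suppose the claim fails at $r$. On $(-\ell,0)$, the tail of $X$ then lies between $\tau$ and $u=((1-\varepsilon)\ln r+5)/n$. Since $\varphi$ is unimodal,
$$S_n(X)\ge\ell\min\{\varphi(\tau),\varphi(u)\}\ge\frac r2\min\Big\{\frac1{2L},\,e^{-5}r^{\varepsilon-1}\Big\}.$$
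Because $r\ge n^\varepsilon$, this exceeds $L^3$, a contradiction.

**Step 4: the surplus covers the deficit.** On the range in Step 3, $\alpha\varphi(1/r)\le2Le^{-(n-1)/r}/r\le1/r$. Steps 1 and 3 therefore give
$$\int_1^nwQ'\ge\int_{n^\varepsilon}^{n^{1-\varepsilon}}\frac{(1-\varepsilon)\ln r-1}{r}\,dr\ge(1-\varepsilon)(1-2\varepsilon)L^2/2-L.$$
For large $n$ this exceeds the deficit in Equation 7. Thus $\int_1^\infty wQ'\ge0$, and Equation 6 gives $\alpha S_n(V)\le S_n(X)/\kappa$. $\square$

## APPENDIX C: Proof of the lower bound in Theorem 3

Write $V_i=q(U_i)$ with $U_i$ uniform on $(0,1)$. Break ties in PSP in favor of the smallest $U_i$, and let
$$\omega(u)=n\Pr\{\text{advertiser 1 wins PSP}\mid U_1=u\}.$$
This is the density of the winner's $U_i$, and it is nonincreasing. If every $U_i$ exceeds $a$, so does the winner's. Hence $\int_a^1\omega\ge(1-a)^n$.

Let $M=Z_1+\max_{j>1}X_j$, which is independent of $V_1$. Winning requires $V_1\ge M$, so $\omega(u)\le n\Pr\{M\le q(u)\}$. We obtain a form of Myerson's rent formula:
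$$S_n(X)=nE(V_1-M)^+=n\int p(t)\Pr\{M\le t\}\,dt\ge\int_0^1\omega(u)\,u|q'(u)|\,du.$$
By Equation 1,
$$S_n(V)=\int_0^1n(1-u)^{n-1}\,u|q'(u)|\,du.$$

By $\lambda$-regularity, $u|q'(u)|$ is almost everywhere a nonnegative mixture of the functions $u^{-\lambda}\mathbf 1\{u>a\}$ with $0\le a<1$. It suffices to compare the two integrals for each such function.

Let $U$ be uniform on $(0,1)$. Both $\omega$ and $u^{-\lambda}$ are nonincreasing, so Chebyshev's integral inequality gives
$$\int_a^1\omega(u)u^{-\lambda}du\ge(1-a)^n\,E\big(a+(1-a)U\big)^{-\lambda}.$$
The variable $U'=1-(1-U)^{1/n}$ is distributed as the minimum of $n$ independent uniforms, and $U'\ge U/n$. Therefore
$$\int_a^1n(1-u)^{n-1}u^{-\lambda}du=(1-a)^nE\big(a+(1-a)U'\big)^{-\lambda}\le n^\lambda(1-a)^nE\big(a+(1-a)U\big)^{-\lambda}.$$
Integrating over the mixture gives $S_n(V)\le n^\lambda S_n(X)$. $\square$
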